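\documentclass[letterpaper,11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lpoa}{\mathrm{LPoA}}
\newcommand{\lpos}{\mathrm{LPoS}}

\begin{document}

\title{\bf A short proof of the liquid welfare bounds \\ for position mechanisms with budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voudouris showed that, for pure Nash equilibria, the liquid price of anarchy and the liquid price of stability equal $2$ in three position mechanisms: Generalized Second Price (GSP), Vickrey-Clarke-Groves (VCG) and Expressive Generalized First Price (EGFP). We derive both the lower and the upper bound, for the three mechanisms at once, from one inequality about how much a player would pay to move up. As in the original proof, players in GSP and VCG bid within their values and budgets, and a deviating player may choose her rank among equal bids. An example shows that this convention on ties cannot be dropped.
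\end{abstract}

\section{Introduction}
A search engine sells the advertising positions on a results page by auction. Higher positions attract more clicks, and a position mechanism uses the bids of the advertisers to decide who appears where and at what price.

The equilibria of these mechanisms were first studied for advertisers without budgets. Edelman {\em et al.}~\cite{EOS07} and Varian~\cite{V07} showed that the {\em generalized second price auction} (GSP) has an equilibrium of maximum social welfare. Paes Leme and Tardos~\cite{PLT10} and Caragiannis {\em et al.}~\cite{CKK+15} bounded the loss at its worst equilibria. D\"utting {\em et al.}~\cite{DFP14} analyzed the {\em expressive generalized first price auction} (EGFP), which accepts a separate bid for every position.

When payments are limited by budgets, efficiency is usually measured by the {\em liquid welfare} of Dobzinski and Paes Leme~\cite{DPL14} and Syrgkanis and Tardos~\cite{ST13}, which counts the value of a player only up to her budget. Voudouris~\cite{V19} proved that GSP, VCG and EGFP all have pure liquid price of anarchy and stability exactly $2$; for GSP and VCG, he assumes that nobody overbids and that ties can be resolved as a deviating player wishes. Azar {\em et al.}~\cite{AFGR17} and Voudouris~\cite{V20} obtained the same constant for pure equilibria of simultaneous item auctions. Recently, Kroll {\em et al.}~\cite{KST26} proved a tight bound of $1+\frac{e}{e-1}$ for coarse correlated equilibria of GSP with budgets, under no-overbidding in expectation.

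This note gives a simpler proof of the theorem of~\cite{V19}, under the same assumptions. The simplest earlier proof that we know is the original one. Its upper bound, like the later one in~\cite{V20}, separates the players whose value exceeds their budget from the rest, and then splits again according to whether a prescribed deviation is feasible. It treats the mechanisms in turn and carries an error term through the summation. Its lower bound is an independent argument, also made once per mechanism.

We apply the budget cap to the {\em gain} of a player from moving up, rather than to her value for the new position. She can afford any amount below the capped gain, and she profits from paying it. At equilibrium, therefore, the capped gain is at most the contribution of the current holder of that position to the liquid welfare. This inequality excludes the efficient assignment in the lower bound instance. Since capping is subadditive, it also sums directly to the upper bound, with neither case distinction and no error term.

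The other ingredients are borrowed. The lower bound instance is that of~\cite{V19}, with its two parameters merged. The deviation, which narrowly outbids the holder of a position, is standard and is used there too. Reducing the equilibrium conditions to an inequality between pairs of players follows the weakly feasible allocations of Paes Leme and Tardos~\cite{PLT10}.

Section~\ref{sec:prelim} describes the three mechanisms in a common notation, Section~\ref{sec:results} contains the proof, and Section~\ref{sec:open} discusses its scope.

\section{Preliminaries}\label{sec:prelim}
We have $n$ players and $n$ positions with click-through rates $\alpha_1\ge\dots\ge\alpha_n>0$. Player $i$ has a value $v_i\ge0$ per click and a budget $c_i\ge 0$. An {\em assignment} $\sigma$ gives a distinct position $\sigma_i$ to each player $i$, and $\pi_j$ denotes the holder of position $j$.

\subsection*{The mechanisms}
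In GSP and VCG, player $i$ bids a number $b_i\ge0$, and we call $\alpha_jb_i$ her {\em offer} for position $j$. In EGFP, she bids a vector $(b_{i,1},\dots,b_{i,n})$ of non-negative numbers, and her offer for position $j$ is $b_{i,j}$. All three mechanisms sell the positions in the order $1,\dots,n$, each to the unassigned player who offers the most for it. For scalar bids, this amounts to sorting the players by bid. Let $w_j$ be the winning offer for position $j$. The holder of this position pays
$$
p_j=\alpha_jb_{\pi_{j+1}}\ \text{ in GSP},\qquad
p_j=\sum_{k>j}(\alpha_{k-1}-\alpha_k)b_{\pi_k}\ \text{ in VCG},\qquad
p_j=w_j\ \text{ in EGFP},
$$
where $p_n=0$ in GSP. Scalar bids satisfy $b_{\pi_k}\le b_{\pi_j}$ for $k>j$, so in every case
\begin{equation}\label{eq:pay}
0\le p_j\le w_j .
\end{equation}

\subsection*{The game}
The utility of player $i$ is $u_i=\alpha_{\sigma_i}v_i-p_{\sigma_i}$ if $p_{\sigma_i}\le c_i$, and $-\infty$ otherwise. The bids form a (pure Nash) {\em equilibrium} if no player can raise her utility by deviating alone.

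Ties follow a fixed order of the players, whom we number so that the smaller index wins. For GSP and VCG we also adopt the {\em tie convention} used in the proof of Theorem~2 of~\cite{V19}: a deviation consists of a bid together with a choice of rank among the players who submit that same bid. EGFP needs no such convention.

\subsection*{Liquid welfare, price of anarchy and price of stability}
The {\em liquid value} of player $i$ and the {\em liquid welfare} of the assignment $\sigma$ are
$$\ell_i=\min\{\alpha_{\sigma_i}v_i,c_i\}\qquad\text{and}\qquad\LW(\sigma)=\sum_i\ell_i .$$
Let $\OPT$ be the largest liquid welfare of any assignment. Dividing $\OPT$ by the liquid welfare of the worst equilibrium gives the {\em liquid price of anarchy} of a game, and dividing it by that of the best equilibrium gives the {\em liquid price of stability}. For a mechanism $M$, we write $\lpoa(M)$ and $\lpos(M)$ for the suprema of these ratios over the games that have an equilibrium and $\OPT>0$. Thus $\lpos(M)\le\lpoa(M)$.

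\subsection*{The no-over assumption}
In our notation, the {\em no-over assumption} of~\cite{V19} says that a winning offer exceeds neither the value nor the budget of the winner:
\begin{equation}\label{eq:noover}
w_j\le\ell_{\pi_j}\qquad\text{for every position } j .
\end{equation}
In GSP and VCG we consider only equilibria that satisfy~\eqref{eq:noover}, and a deviating player must respect it at her new position. In EGFP every equilibrium satisfies~\eqref{eq:noover}, because the winner pays $w_j$ and could secure non-negative utility by bidding zero everywhere.

\section{Bounds on the liquid price of anarchy and stability}\label{sec:results}
Throughout this section, $M$ is GSP or VCG (with the no-over assumption and the tie convention), or EGFP. Given an assignment $\sigma$, the {\em gain} of player $i$ from position $j$ is
$$g_{i,j}=\max\{\alpha_j-\alpha_{\sigma_i},0\}\,v_i .$$
The following lemma yields both the lower bound (Theorem~\ref{thm:lower}) and the upper bound (Theorem~\ref{thm:upper}).

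\begin{lemma}\label{lem:gain}
At any equilibrium of $M$, every player $i$ and position $j$ satisfy $\min\{g_{i,j},c_i\}\le\ell_{\pi_j}$.
\end{lemma}

\begin{proof}
Otherwise $\min\{g_{i,j},c_i\}>w_j\ge0$ by~\eqref{eq:noover}. In particular, $j<\sigma_i$. Player $i$ can then win position $j$ with an offer $x<\min\{g_{i,j},c_i\}$. With vector bids, she raises only $b_{i,j}$, to slightly above $w_j$, which leaves the earlier sales unchanged. With scalar bids, she bids slightly above $b_{\pi_j}$ or, if $j>1$ and $b_{\pi_{j-1}}=b_{\pi_j}$, matches that bid and ranks herself between these two players.

Since $x<c_i$ and $x<g_{i,j}\le\alpha_jv_i$, the deviation respects the no-over assumption. By~\eqref{eq:pay} she pays at most $x$, so her utility becomes at least $\alpha_jv_i-x>\alpha_jv_i-g_{i,j}=\alpha_{\sigma_i}v_i\ge u_i$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For GSP and VCG (with the no-over assumption and the tie convention) and for EGFP, we have $\lpoa(M)\ge\lpos(M)\ge2$.
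\end{theorem}

\begin{proof}
For $0<\varepsilon<1/2$, take two players and
$$(\alpha_1,\alpha_2)=(1,\varepsilon),\qquad (v_1,v_2)=(1/\varepsilon,1),\qquad (c_1,c_2)=(1+\varepsilon,1).$$
Then $\LW(1,2)=1+2\varepsilon$ and $\LW(2,1)=2$. In the assignment $(2,1)$, both $g_{1,1}=1/\varepsilon-1$ and $c_1$ exceed $\ell_2=1$, so by Lemma~\ref{lem:gain} no equilibrium induces it.

It remains to exhibit an equilibrium. Let both players bid $1$, or $(1,0)$ in EGFP. The assignment is $(1,2)$ and~\eqref{eq:noover} holds. Player $2$ pays nothing, and player $1$ pays $p$, where $p=1-\varepsilon$ in VCG and $p=1$ otherwise. No deviation obtains position $1$ for less than $p$. Player $1$ does not gain by moving down, as $1/\varepsilon-p\ge1$, and player $2$ does not gain by moving up, as $1-p\le\varepsilon$. Hence $\lpos(M)\ge2/(1+2\varepsilon)$, and we let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:upper}
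For GSP and VCG (with the no-over assumption and the tie convention) and for EGFP, we have $\lpos(M)\le\lpoa(M)\le2$.
\end{theorem}

\begin{proof}
Let $\sigma$ be an equilibrium assignment and $o$ an optimal one. We have $\alpha_{o_i}v_i\le\alpha_{\sigma_i}v_i+g_{i,o_i}$, and the function $t\mapsto\min\{t,c_i\}$ is non-decreasing and subadditive on $t\ge0$. Together with Lemma~\ref{lem:gain}, this gives
$$
\OPT=\sum_i\min\{\alpha_{o_i}v_i,c_i\}
\le\sum_i\bigl(\ell_i+\min\{g_{i,o_i},c_i\}\bigr)
\le\sum_i\bigl(\ell_i+\ell_{\pi_{o_i}}\bigr)
=2\,\LW(\sigma),
$$
where the last equality holds because $i\mapsto\pi_{o_i}$ is a permutation of the players.
\end{proof}

This completes the proof of the theorem of~\cite{V19}. The remark below is not part of it, and only explains why we have kept the tie convention.

\begin{remark}
Lemma~\ref{lem:gain} uses the convention only when $j>1$ and $b_{\pi_{j-1}}=b_{\pi_j}$. If deviating players are also bound by the fixed order, Theorem~\ref{thm:lower} therefore still holds, and so does the bound $\OPT\le2\,\LW(\sigma)$ for equilibria with distinct bids. With tied bids, however, the liquid price of anarchy of GSP and VCG becomes unbounded.

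To see this, let $k\ge2$ and $n=2k+1$, and take the rates
$$k+1,\ \underbrace{1,\dots,1}_{k},\ \tfrac12,\tfrac14,\dots,2^{-k}.$$
The first $k+1$ players have value $2$ and the last $k$ have value $k$. Player $1$ has budget $k+1$ and all others have budget $k$. If everyone bids $1$, then player $i$ holds position $i$ and~\eqref{eq:noover} is satisfied. A higher bid changes nothing for player $1$. It gives any other player position $1$ at a price of at least $\alpha_1-\alpha_n>k$, which she cannot afford. A lower bid changes nothing for player $n$. It gives any other player $i$ the last position and utility $\alpha_nv_i\le\alpha_iv_i/2\le\alpha_i(v_i-1)\le u_i$. So the bids form an equilibrium, and its liquid welfare is at most $(k+1)+2k+k=4k+1$. Giving the positions of rate $1$ to the last $k$ players shows that $\OPT\ge k^2$.
\end{remark}

\section{Possible extensions}\label{sec:open}
The payment rules enter Lemma~\ref{lem:gain} only through~\eqref{eq:pay}. Under the no-over assumption, and the tie convention for scalar bids, the upper bound of $2$ thus holds for every mechanism that allocates as in Section~\ref{sec:prelim} and charges each winner between zero and her offer.

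The argument is specific to pure equilibria, since the deviating player must know the offer that she has to beat; see~\cite{KST26} for coarse correlated equilibria of GSP. It also does not address the question, raised in~\cite{V19}, of whether some other position mechanism achieves a liquid price of anarchy below $2$.

\end{document}
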